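# A Counting Proof for the Slack–Algorithm for MAX SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Poloczek and Schnitger that their Slack–Algorithm for MAX SAT satisfies an expected clause weight of at least $\frac{2\mathrm{Opt}+W}{4}\ge\frac34\mathrm{Opt}$, and that the ratio $\frac34$ is tight. Here clauses are nonempty, weights are nonnegative and $W$ is their sum. The proof counts clauses after the run has ended and uses one identity for the assignment probabilities. It needs neither hybrid assignments nor a potential function. The same argument covers the later greedy algorithm of van Zuylen.

## 1 Introduction

An instance of the maximum satisfiability problem (MAX SAT) is a finite list of clauses, each a nonempty set of literals with a nonnegative weight. We write $W$ for the total weight and $\mathrm{Opt}$ for the largest weight that one assignment can satisfy.

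Johnson [5] proposed to fix the variables greedily, one after the other. His algorithm has approximation ratio $\frac23$, as shown by Chen, Friesen and Zheng [2] and, more simply, by Engebretsen [3]. Yannakakis [11] and Goemans and Williamson [4] reached $\frac34$ with the help of linear programming. Poloczek and Schnitger [7] obtained this ratio in a single randomized pass with their Slack–Algorithm. Their analysis follows, from step to step, the weight of the remaining clauses that contradict a fixed optimal assignment.

Later work simplified the analysis by changing the algorithm. Van Zuylen [10] gave simpler probabilities and a framework for deriving such rules. Buchbinder, Feldman, Naor and Schwartz [1] obtained a $\frac34$ approximation from their double greedy method for submodular maximization. Poloczek, Williamson and van Zuylen [9] showed that these two algorithms are equivalent and gave the simplest analysis we know of; see also [8]. Recently Lalani [6] showed that no randomized online algorithm beats $\frac34$ under adversarial arrivals, even if it sees the clauses of each arriving variable in full.

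The analysis in [9] compares two sequences. One consists of the midpoints between a lower and an upper bound on the final weight. The other consists of hybrid assignments, which lead from the optimum to the output. An exchange argument bounds the difference between consecutive hybrids, and a case distinction on signs turns this into a bound on the expected loss. A second case distinction compares that bound with the expected gain of the midpoint. Finally both sequences are telescoped.

### 1.1 Our Contributions.

We prove the main theorem of [7] for the original algorithm, which we define in Sect. 2.1. No outside result is used.

**Theorem 1.1** (Poloczek and Schnitger [7])**.** *For every instance and every order of its variables, the weight* $\mathrm{Sat}$ *satisfied by the Slack–Algorithm obeys*

$$\mathbb E[\mathrm{Sat}]\;\ge\;\frac{2\,\mathrm{Opt}+W}{4}\;\ge\;\frac34\,\mathrm{Opt}.$$

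*For every $c>\frac34$ there are an instance and an order with* $\mathbb E[\mathrm{Sat}]<c\cdot\mathrm{Opt}$*.*

Two observations replace the machinery described above.

- The optimum is needed only once, after the run. Rename the literals so that the all-ones assignment is optimal. Then all we use is that *a clause which shrinks to a negative unit clause either never had a positive literal or has lost one.*
- The probabilities of the Slack–Algorithm, including its correction term, satisfy one linear equation. This equation turns the expected contribution of a variable into a product of two factors that cannot have opposite signs.

Several ingredients are inherited. The quantity $\mathrm{Sat}-3\,\mathrm{Unsat}+2(W-\mathrm{Opt})$ comes from [7]. Our inequality (2.4), which we prove directly, is what the stepwise estimates of contradictions in [7] add up to. The nonnegativity in (2.6) is, in other notation, the one-step inequality behind [1, 9, 10]. The tight example is a smaller version of the one in [7]. What we add is the direct count, the closed form of the probabilities and the resulting factorization.

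### 1.2 Organisation of the Paper.

Sect. 2.1 describes one step of the algorithm and derives the equation for its probabilities. Sect. 2.2 contains the count, and Sect. 2.3 combines the two into Theorem 1.1. Sect. 3, which is not needed for the theorem, applies the argument to other probabilities.

## 2 A $\frac34$ Approximation by Counting

### 2.1 A Single Step of the Slack–Algorithm.

The variables are fixed in the given order. After each decision the satisfied clauses are removed and the false literal is deleted from the others. A clause that becomes empty is *falsified* and is removed as well.

When variable $x$ is about to be fixed, let

- $a$ and $b$ be the total weights of the current unit clauses $x$ and $\overline x$, respectively;
- $A$ and $B$ be the total weights of the current longer clauses containing $x$ and $\overline x$, respectively.

(In [7] these are $w_x$, $w_{\overline x}$, fanin and fanout.) We attach the subscript $x$ when several variables are in play. Put

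$$\Delta=(2a+A)+(2b+B),\qquad s=(2a+A)-(2b+B).$$

The Slack–Algorithm sets $x=1$ with probability

$$p=\frac{2a+A}{\Delta}+\varepsilon,\qquad\text{where}\quad
\varepsilon=\begin{cases}\dfrac{s}{\Delta}\cdot\dfrac{a+b-|s|}{A+B+2|s|}&\text{if }0<|s|<a+b,\\[2mm]0&\text{otherwise.}\end{cases}$$

Here $|s|$ is the slack and $\varepsilon$ is the adjustment (2.7) of [7], taken with the sign of $s$. If $\Delta=0$, the value of $x$ is irrelevant and we take $p=\frac12$. Let $\delta=2p-1$ be the *bias* of the decision.

**Lemma 2.1.** *With $r=\min\{|s|,\,a+b\}$ we have*

$$\delta\cdot(A+B+2r)=s\qquad\text{and}\qquad 0\le r\le|s|. \tag{2.1}$$

*Proof.* If $s=0$, then $\delta=0$. If $s\neq0$ and $|s|\ge a+b$, then $\delta=s/\Delta$ and $A+B+2r=\Delta$. In the remaining case $r=|s|$ and

$$\delta=\frac s\Delta+2\varepsilon=\frac s\Delta\cdot\frac{A+B+2(a+b)}{A+B+2|s|}=\frac{s}{A+B+2|s|}.\qquad\square$$

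The last line also shows that the adjusted value of $p$ is a probability.

### 2.2 How Much Does a Run Satisfy?

We now look at one completed run. No randomness is involved in this subsection. Let $\sigma_x=1$ if the run has set $x=1$, and $\sigma_x=-1$ otherwise.

**Lemma 2.2.** *If the all-ones assignment is optimal, then every run satisfies*

$$4\,\mathrm{Sat}-W-2\,\mathrm{Opt}\;\ge\;\frac12\sum_x\bigl(\sigma_x(A_x+B_x+2s_x)-s_x\bigr).$$

*Proof.* Let $\mathrm{Unsat}=W-\mathrm{Sat}$. Counting each clause at the step that removes it gives

$$\mathrm{Sat}=\sum_{x=1}(a_x+A_x)+\sum_{x=0}(b_x+B_x), \tag{2.2}$$

$$\mathrm{Unsat}=\sum_{x=1}b_x+\sum_{x=0}a_x, \tag{2.3}$$

where the sums range over the variables set to one and to zero. Moreover,

$$W-\mathrm{Opt}\;\ge\;\sum_x b_x-\sum_{x=0}A_x. \tag{2.4}$$

Indeed, a clause is counted in $b_x$ for at most one $x$. The clauses that never had a positive literal weigh $W-\mathrm{Opt}$ in total. Any other clause counted in $b_x$ has lost a positive literal $y$ while it still contained $\overline x$, so it is also counted in $A_y$ for a variable $y$ set to zero.

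Now $4\,\mathrm{Sat}-W-2\,\mathrm{Opt}=\mathrm{Sat}-3\,\mathrm{Unsat}+2(W-\mathrm{Opt})$. When we insert (2.2)–(2.4), a variable contributes

$$\begin{aligned}
A+a-b&=\tfrac12\bigl((A+B+2s)-s\bigr)&&\text{if it is set to one,}\\
B-2A+3b-3a&=\tfrac12\bigl(-(A+B+2s)-s\bigr)&&\text{if it is set to zero.}
\end{aligned}\tag{2.5}$$

These are the summands in the claim. $\square$

### 2.3 The Performance of the Slack–Algorithm.

*Proof of Theorem 1.1.* Exchanging the literals $x$ and $\overline x$ throughout the instance swaps $(a,A)$ with $(b,B)$ and $p$ with $1-p$. This leaves the distribution of $\mathrm{Sat}$ unchanged, so we may assume that the all-ones assignment is optimal.

Condition on the decisions made before $x$. They determine $A,B,s,r$ and $\delta$, and $\sigma_x$ has expectation $\delta$. By (2.1) the contribution of $x$ in Lemma 2.2 has expectation

$$\tfrac12\bigl(\delta(A+B+2s)-s\bigr)\;=\;\delta\,(s-r)\;\ge\;|\delta|\,(|s|-r)\;\ge\;0, \tag{2.6}$$

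where the first inequality uses $\delta s=\delta^2(A+B+2r)\ge0$. Hence $4\,\mathbb E[\mathrm{Sat}]\ge W+2\,\mathrm{Opt}\ge3\,\mathrm{Opt}$.

For tightness take the clauses $x_i\vee\overline y$ and $\overline x_i\vee y$ for $i=1,\dots,n$, each of weight one, and process $y$ last. Then $\mathrm{Opt}=2n$. Every $x_i$ has $s=0$ regardless of earlier decisions, so the number $K$ of ones among the $x_i$ is binomial with mean $\frac n2$ and variance $\frac n4$. Either value of $y$ falsifies at least $\min\{K,n-K\}=\frac n2-|K-\frac n2|$ clauses. Since $\mathbb E|K-\frac n2|\le\frac{\sqrt n}2$, we get

$$\mathbb E[\mathrm{Sat}]\le\Bigl(\frac34+\frac1{4\sqrt n}\Bigr)\mathrm{Opt},$$

which is less than $c\cdot\mathrm{Opt}$ for large $n$. $\square$

## 3 Which Other Probabilities Work?

The proof of the lower bound uses the probabilities only through (2.1). In the spirit of van Zuylen's framework [10], it therefore covers a family of rules.

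**Theorem 3.1.** *Suppose that an algorithm fixes the variables in the given order, and that in every step its bias $\delta$, given the earlier decisions, satisfies (2.1) for some $r$. Then* $\mathbb E[\mathrm{Sat}]\ge\frac{2\mathrm{Opt}+W}{4}$*.*

*Proof.* Exchanging the names of $x$ and $\overline x$, in the instance and in the algorithm, negates both $\delta$ and $s$ and so preserves (2.1). We may thus assume that the all-ones assignment is optimal, and Lemma 2.2 and (2.6) apply. $\square$

**Remark:** The greedy algorithm of [1, 9, 10] belongs to this family. It works with $t=A+a-b$ and $f=B+b-a$, so that $t+f=A+B$ and $t-f=s$. If $t$ and $f$ are positive, it takes $p=\frac t{t+f}$, which is (2.1) with $r=0$. If $f\le0$, it takes $p=1$. Then $t\ge0$, and (2.1) holds with $r=-f$. The remaining case $t\le0<f$, with $p=0$ and $r=-t$, is symmetric. Thus, apart from steps with $t=f=0$, this algorithm and the Slack–Algorithm differ only in their choice of $r\in[0,|s|]$.
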